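# On the Limits of Anytime Subset Selection with Routing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the maximization of a monotone function with submodularity ratio at least $\alpha$ under a routing constraint, where each visited node costs 1 and the $n$-node network has diameter at most $L$. Qian *et al.* [2017] proved one common guarantee for the generalized greedy algorithm and their anytime algorithm POMC. We determine what more time buys in the worst case, for fixed $L$, large budgets, $n\to\infty$, and route costs that are exact up to a fine rounding. Let $\rho(r)=1-e^{-\alpha r/(r+L)}$. The ratio of the generalized greedy algorithm is $\rho(1)$. POMC reaches $\rho(r)$ in $O(n^r)$ expected iterations and needs $\Omega(n^{r+1})$ iterations to exceed it. Our main result is that no algorithm with $O(n^r)$ evaluations can exceed $\rho(r+9L+2)$. Thus the exponent of POMC is optimal up to an additive $O(L)$ that does not depend on the required accuracy.

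## 1 Introduction

In mobile sensing and door-to-door marketing, one budget pays both for the selected elements and for the travel between them. What is known about such problems depends on how the travel is priced.

**Without travel costs:** For a submodular objective, the greedy ratio $1-1/e$ [Nemhauser *et al.*, 1978] is optimal with polynomially many evaluations [Nemhauser and Wolsey, 1978]. For submodularity ratio $\alpha$, the threshold is $1-e^{-\alpha}$ [Harshaw *et al.*, 2019].

**With opening costs:** When elements belong to groups that must first be paid for, adding several elements at once amortizes a bounded opening cost [Badanidiyuru *et al.*, 2016; Cellinese *et al.*, 2018]. With arbitrary opening costs, exceeding $1-e^{-(1-1/e)}$ is NP-hard [Rubinstein *et al.*, 2015].

**With routing costs:** The problem without node costs or a diameter bound is submodular orienteering [Chekuri and Pál, 2005; Rohwedder, 2026]. Zhang and Vorobeychik [2016] included node costs and analyzed the generalized greedy algorithm. Qian *et al.* [2017] introduced POMC and proved the ratio $\frac{\alpha}{2}(1-e^{-\alpha})$ for both algorithms, relative to the optimum for a reduced budget. Later work obtained this guarantee faster [Bian *et al.*, 2020; Neumann and Witt, 2023] or improved it for linear costs [Liu and Qian, 2025].

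Qian *et al.* argued that POMC can turn extra time into better solutions, partly by flipping several bits at once, and supported this with an example and experiments. This leaves open how much POMC gains in the worst case, and whether another algorithm could use the time much better. We answer both questions in the model of their sensor placement experiments, which has equal node costs and bounded distances. In units of the node cost, their diameter bound is $L=10$. Define

$$\rho(r)=1-\exp\Big(-\frac{\alpha r}{r+L}\Big).$$

The ratios below refer to the true optimum and hold up to an error that vanishes as the budget grows. The guarantees assume accurately computed route costs.

- The worst-case ratio of the generalized greedy algorithm is $\rho(1)\le\alpha/(L+1)$ (**Theorem 1**).
- POMC reaches $\rho(r)$ in $O(n^r)$ expected iterations (**Theorem 2**), and in the worst case does no better in $o(n^{r+1})$ iterations (**Theorem 3**).
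- Every algorithm with $O(n^r)$ evaluations has ratio at most $\rho(r+9L+2)$ (**Theorem 4**). For $\alpha=1$, the shift $9L+2$ cannot be replaced by $o(L)$ (**Proposition 1**).

The proof of Theorem 4 uses a continuous form of the hidden-set function of Nemhauser and Wolsey [1978]. It nests two hard instances, an idea that appears in [Rubinstein *et al.*, 2015]. The new ingredient is to spread the hidden set along a path and average the objective over sliding windows. Every node of every route then either pays a share of a long trip or loses a comparable share of its value.

## 2 Preliminaries

**The Problem.** Let $|V|=n$, and let $f:2^V\to\mathbb R$ be monotone with $f(\emptyset)=0$. Write $f(W\mid X)=f(X\cup W)-f(X)$ and $z_+=\max\{z,0\}$. The submodularity ratio $\alpha_f$ is at least $\alpha\in(0,1]$ if $f(v\mid X)\ge\alpha f(v\mid Y)$ for all $X\subseteq Y$ and $v\notin Y$. Adding the elements of $W$ one at a time then gives

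$$f(W\mid X)\ge\alpha f(W\mid Y)\qquad\text{for all }X\subseteq Y\text{ and all }W.\tag{1}$$

Let $d$ be the shortest-path distance on $V$, with co-located nodes allowed. We assume $d\le L$ for an integer $L\ge1$. As in [Qian *et al.*, 2017], a set pays for its nodes and for a shortest walk through them. We take this walk to have free endpoints, so

$$c(X)=|X|+\min\sum\nolimits_{i<|X|}d(v_i,v_{i+1}),$$

where the minimum is over the orderings of $X$. By the triangle inequality, adding a node raises $c$ by at least 1. Joining two walks gives

$$c(X\cup W)\le c(X)+c(W)+L.\tag{2}$$

**Definition 1.** *Given $f$ with $\alpha_f\ge\alpha$, the cost $c$ and an integer budget $B\ge1$, maximize $f(X)$ subject to $c(X)\le B$. The maximum is denoted by $\mathrm{OPT}$.*

Throughout, $r$ is a positive integer. Asymptotic notation in $n$ treats $r,L,\alpha$ and $B$ as constants.

**The Algorithms.** The generalized greedy algorithm starts from $X=\emptyset$ and repeatedly examines the remaining element with the largest ratio of marginal value to marginal cost. It adds the element if it fits and discards it otherwise. It returns the final set or the best singleton, whichever is better.

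POMC works with an estimate $\hat c$ of the cost. A set weakly dominates another if its value is no smaller and its estimated cost is no larger. The domination is strict if one of these comparisons is strict. Sets with $\hat c\ge2B$ are given the value $-\infty$. Starting from $P=\{\emptyset\}$, each iteration has two steps:

1. Choose a member of $P$ uniformly, and flip each of its $n$ bits independently with probability $1/n$.
2. Unless a member of $P$ strictly dominates the offspring, delete the members that it weakly dominates and insert it.

The output is the best member with $\hat c\le B$.

We assume $\hat c(\emptyset)=0$ and $c\le\hat c\le c+1/B$, and write $P_{\max}$ for a deterministic bound on $|P|$. Our default is the rounded cost $\hat c=\lceil Bc\rceil/B$, which equals $c$ when distances are integers. It gives $P_{\max}\le2B^2$, because the members of $P$ have distinct estimated costs below $2B$.

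## 3 The Generalized Greedy Algorithm

The following example limits both algorithms. Its optimal nodes are all at one site, and many weaker nodes are at another. The first weak node carries a small bonus, which draws the search to the wrong site.

**Example 1.** *Let $B>r$ and $n\ge6B$. One site holds a set $O$ of $B$ nodes. A second site, at distance $L$, holds $n-B$ decoys. Distances within a site are zero. A set with $x$ nodes of $O$ and $y$ decoys has value $f=1-(1-\theta(x))u(y)$, where*

$$\theta(x)=\frac{\alpha\min\{x,r\}+(x-r)_+}{\alpha r+B-r},\qquad \gamma=\frac{\alpha r}{(r+L)(B-r)},$$

*$u(0)=1$, and $u(y)=e^{-\gamma(y+r+L)}$ for $y\ge1$.*

The cost of such a set is $x+y$, plus $L$ if $xy>0$.

**Lemma 1.** *In Example 1, $f$ is monotone, $\alpha_f\ge\alpha$ and $\mathrm{OPT}=1$. Every feasible set of decoys has value at most $\rho(r)+\frac{2r+L}{B-r}$. Moreover,*

$$1-\theta(x)>e^{-\gamma(x+L)}\qquad\text{for }1\le x\le r.\tag{3}$$

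*Proof.* A node of $O$ has marginal value $(\theta(x+1)-\theta(x))u(y)$. The increments of $\theta$ are positive and within a factor $1/\alpha$ of each other, and $u$ decreases. A decoy has marginal value $(1-\theta(x))(u(y)-u(y+1))$, which is nonnegative and nonincreasing in $x$ and $y$. Hence $f$ is monotone and $\alpha_f\ge\alpha$. Since $f\le1=f(O)$ and $c(O)=B$, we have $\mathrm{OPT}=1$.

The bound for decoys follows from $\gamma(B+r+L)=\frac{\alpha r}{r+L}\big(1+\frac{2r+L}{B-r}\big)$, because $1-e^{-z}$ is 1-Lipschitz for $z\ge0$. Finally, for $1\le x\le r$ we have $\frac{x}{x+L}\le\frac r{r+L}$, so

$$\frac1{1-\theta(x)}\le1+\frac{\alpha x}{B-r}<e^{\alpha x/(B-r)}\le e^{\gamma(x+L)}.\qquad\square$$

**Theorem 1.** *With exact costs, the generalized greedy algorithm obtains at least $(\rho(1)-1/B)\,\mathrm{OPT}$. For every $B\ge2$, there is an instance on which it obtains at most $(\rho(1)+\frac{L+2}{B-1})\,\mathrm{OPT}$.*

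*Proof.* While $c(X)\le B-L-1$, every element fits by (2), so none is discarded. An optimal set has at most $B$ nodes. By (1), one of them has marginal value at least $\alpha(\mathrm{OPT}-f(X))/B$, and its marginal cost is at most $L+1$. A greedy step of marginal cost $\Delta$ therefore multiplies $\mathrm{OPT}-f(X)$ by at most $e^{-\alpha\Delta/(B(L+1))}$. This continues until $X=V$ or $c(X)>B-L-1$, which proves the guarantee.

Now take Example 1 with $r=1$. By (3), $\theta(1)<1-u(1)$, so the best singleton and the first selected element are decoys. After $y\ge1$ decoys, a node of $O$ has ratio

$$\frac{u(y)\theta(1)}{L+1}<u(y)\frac{1-e^{-\gamma(L+1)}}{L+1}\le u(y)(1-e^{-\gamma}),$$

and the right side is the ratio of a decoy. The whole budget is thus spent on decoys, and Lemma 1 applies. $\square$

## 4 Approximation Guarantee of POMC

A single mutation can add a stretch of the optimal route and pay only once for reaching it. This is the amortization used for opening costs in [Badanidiyuru *et al.*, 2016; Cellinese *et al.*, 2018]. We combine it with the progress argument of Qian *et al.* [2017]. Let $D=B+(L+1/B)\lceil B/r\rceil$.

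**Lemma 2.** *If $f(X)<\mathrm{OPT}$, there are a set $W\subseteq V\setminus X$ with $1\le|W|\le r$ and a number $b\in[1,r+L+2]$ such that*

$$\hat c(X\cup W)\le\hat c(X)+b,\qquad f(W\mid X)\ge\frac{\alpha b}{D}\big(\mathrm{OPT}-f(X)\big).$$

*Proof.* List an optimal set as $o_1,o_2,\dots$ along a shortest walk. Give $o_i$ the position $i-1+\sum_{j<i}d(o_j,o_{j+1})\in[0,B-1]$. The intervals $[0,r),[r,2r),\dots$ cut the set into nonempty blocks $W_1,\dots,W_q$, where $q\le\lceil B/r\rceil$. Positions differ by at least 1, so $|W_j|\le r$. Also $c(W_j)\le r+1$ and $\sum_jc(W_j)\le B$.

Put $b_j=c(W_j)+L+1/B$. Then $\sum_jb_j\le D$, and (2) gives $\hat c(X\cup W_j)\le\hat c(X)+b_j$. By (1),

$$\sum_jf(W_j\mid X)\ge\alpha\sum_jf(W_j\mid X\cup W_1\cup\dots\cup W_{j-1})\ge\alpha\big(\mathrm{OPT}-f(X)\big).$$

Hence some $j$ has $f(W_j\mid X)\ge\frac{\alpha b_j}{D}(\mathrm{OPT}-f(X))>0$. Take $W=W_j\setminus X$ and $b=b_j$. $\square$

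**Theorem 2.** *Within $en^rBP_{\max}$ expected iterations, POMC finds a feasible set of value at least*

$$\Big(\rho(r)-\frac{r+2L+3}{B}\Big)\mathrm{OPT}.$$

*With the rounded cost, this is at most $2eB^3n^r$ expected iterations.*

*Proof.* Call $J\in[0,B]$ attained if some $X\in P$ has $\hat c(X)\le J$ and $f(X)\ge(1-e^{-\alpha J/D})\mathrm{OPT}$. Initially $0$ is attained. An attained value stays attained, since a member is deleted only in favor of a set that weakly dominates it.

Suppose that $J\le B-r-L-2$ is attained by $X$. If $X$ is optimal, we are done. Otherwise take $W$ and $b$ from Lemma 2. The next iteration selects $X$ and flips exactly $W$ with probability at least $1/(en^rP_{\max})$. The offspring has estimated cost at most $J+b\le B$, and

$$\mathrm{OPT}-f(X\cup W)\le e^{-\alpha b/D}\big(\mathrm{OPT}-f(X)\big)\le e^{-\alpha(J+b)/D}\,\mathrm{OPT}.$$

It either enters $P$ or is dominated by a member, so $J+b$ is attained.

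After at most $B$ such successes, some $J>B-r-L-2$ is attained. Since $D\le\frac{r+L}{r}(B+L+1)$, this value satisfies $\frac JD\ge\frac r{r+L}\big(1-\frac{r+2L+3}{B}\big)$. The Lipschitz bound for $1-e^{-z}$ completes the proof. $\square$

We next show that this analysis is tight. In particular, backward search through infeasible sets does not improve the worst case.

**Theorem 3.** *On Example 1, with $\hat c=c$, the probability that POMC returns a value greater than $\rho(r)+\frac{2r+L}{B-r}$ after $T$ iterations is at most $8eB^3/n+T(B/n)^{r+1}$.*

*Proof.* Call $P$ trapped if it consists of one set of $y$ decoys for each $y=0,\dots,2B-1$.

**[Entering the trap]** Until a bit of $O$ is flipped, $P$ contains only sets of decoys. Such sets of different sizes below $2B$ are incomparable, so no size disappears. Let $y<2B$ be the smallest missing size. Selecting the member of size $y-1$ and adding exactly one decoy has probability at least $\frac1{2B}\cdot\frac{n-3B}{en}\ge\frac1{4eB}$. Flipping a bit of $O$ has probability at most $B/n$. The latter event therefore precedes the next new size with probability at most $4eB^2/n$. It precedes the trap with probability at most $8eB^3/n$.

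**[Leaving the trap]** An offspring consisting of decoys keeps $P$ trapped. Consider an offspring with $1\le x\le r$ nodes of $O$ and $y$ decoys.

- If its cost is at least $2B$, the empty set strictly dominates it.
- If $y=0$, then $\theta(x)<1-u(1)$ by (3), so the single decoy strictly dominates it.
- Otherwise, the member with $y+x+L$ decoys has the same cost. Its value is larger, because $u(y+x+L)=e^{-\gamma(x+L)}u(y)<(1-\theta(x))u(y)$.

Leaving the trap thus requires flipping at least $r+1$ bits of $O$ at once, which has probability at most $(B/n)^{r+1}$ per iteration. A union bound and Lemma 1 finish the proof. $\square$

## 5 A Lower Bound for All Algorithms

We now allow any randomized algorithm that outputs a feasible set. It knows the network, has unlimited computation, and may evaluate $f$ on any set, feasible or not.

**Theorem 4.** *Fix $r,L,\alpha$ and $\varepsilon>0$. For every sufficiently large $B$ and every algorithm making $O(n^r)$ evaluations of $f$, there are instances with arbitrarily large $n$ on which the expected value of its output is at most*

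$$\big(\rho(r+9L+2)+\varepsilon\big)\,\mathrm{OPT}.$$

The construction uses the next lemma twice. Its function cannot tell its two arguments apart until the first exceeds a threshold $t$.

**Lemma 3.** *Let $0<t<H$ and $\beta\in(0,1]$. Let $U:[0,\infty)\to[0,H]$ be convex, nonincreasing and continuously differentiable, with $U(0)=H$ and $-U'(z)\ge\beta U(z)/(H-t)$ for $z\ge t$. For $0\le x\le H$ and $y\ge0$, define*

$$F(x,y)=H-\Big(1-\frac{(x-t)_+}{H-t}\Big)\,U\big(y+\min\{x,t\}\big).$$

*(i) We have $0\le F\le H$. If $x\le t$, then $F(x,y)=H-U(x+y)$. If $x=H$ or $U(y)=0$, then $F(x,y)=H$.*

*(ii) Let $g_1,g_2,\dots$ be monotone submodular functions on disjoint ground sets, with $g_i(\emptyset)=0$. If $\sum_{i\in A}g_i\le H$, then $F\big(\sum_{i\in A}g_i,\sum_{i\notin A}g_i\big)$ is monotone and has submodularity ratio at least $\beta$.*

*Proof.* Part (i) follows by substitution. For (ii), put $z=y+\min\{x,t\}$. The derivative $\partial_yF=-\big(1-\frac{(x-t)_+}{H-t}\big)U'(z)$ is nonnegative and nonincreasing in both arguments. The derivative $\partial_xF$ equals $-U'(z)$ for $x<t$ and $U(z)/(H-t)$ for $x>t$. It is nonnegative and nonincreasing within each range. If points $p\le q$ lie on different sides of $x=t$, then $z_p\le z_q$ and $z_q\ge t$, so

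$$-U'(z_p)\ge-U'(z_q)\ge\beta\,U(z_q)/(H-t).$$

Thus both derivatives satisfy $\partial F(p)\ge\beta\,\partial F(q)\ge0$ for $p\le q$, wherever they exist.

Let $X\subseteq Y$ and $v\notin Y$. Adding $v$ raises the same argument of $F$ at $X$ and at $Y$, by amounts $\Delta_X\ge\Delta_Y\ge0$. Integrating the derivative inequality over an interval of length $\Delta_Y$ proves (ii). $\square$

Set

$$R=r+8L,\qquad \ell=L/R,\qquad w=4R,\qquad \tau=(r+1)^2.$$

Let $h\ge2$ be an integer, to be chosen later. Put $\kappa=h(1+\ell)+L$ and $m=\lfloor B/\kappa\rfloor$, and assume that $B$ is large enough for $m>\tau$.

The **inner function** $F_{\rm in}$ is given by Lemma 3 with $H=w$, $t=r$, $\beta=1$ and

$$U_{\rm in}(z)=w-z\quad(z\le r),\qquad U_{\rm in}(z)=(w-r)\Big(1-\frac{z-r}{2(w-r)}\Big)_+^2\quad(z\ge r).$$

The **outer function** $F_{\rm out}$ is given by $H=mh$, $t=\tau h$, $\beta=\alpha$ and

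$$U_{\rm out}(z)=mh\Big(1-\frac{\alpha z}{(m-\tau)h^2}\Big)_+^h.$$

In both cases, the condition on $U'$ reduces to $s^{k-1}\ge s^k$ for $s\in[0,1]$, with $k=2$ or $k=h$. Note that $F_{\rm in}(x,0)=x$ and $F_{\rm in}(0,1)=1$. Write $G=w-U_{\rm in}$.

**Example 2.** *The network has $M\ge m$ corridors. Each corridor has locations $1,\dots,h$, and each location holds $N=M^{r+1}$ nodes, so $n=hM^{r+2}$. Distinct nodes at locations $i$ and $j$ of one corridor have distance*

$$\min\big\{L,\ \ell\max\{1,|i-j|\}\big\}.$$

*Nodes of different corridors have distance $L$.*

*At each location, mark one node independently and uniformly. Independently, choose a uniform set $A$ of $m$ corridors. A window of a corridor $C$ is an interval $I$ of $w$ consecutive integers that meets $\{1,\dots,h\}$. Let $X_I$ be the set of nodes of $X\cap C$ located in $I$, with $x_I$ of them marked and $y_I$ unmarked. Define*

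$$g_C(X)=\min\Big\{h,\ \frac1w\sum_IF_{\rm in}(x_I,y_I)\Big\},\qquad f(X)=\frac1{mh}F_{\rm out}\Big(\sum_{C\in A}g_C(X),\sum_{C\notin A}g_C(X)\Big).$$

The distances form a metric, since maxima and truncation preserve the triangle inequality. By Lemma 3, applied to the indicators of single nodes, each $F_{\rm in}(x_I,y_I)$ is monotone and submodular. Hence so is each $g_C$. A second application shows that $f$ is monotone with $\alpha_f\ge\alpha$.

Every location lies in exactly $w$ windows. Thus $g_C=1$ on a single node of $C$, and $g_C=h$ on the set of its marked nodes. The marked nodes of the corridors in $A$ together have value 1 and cost at most $m\kappa\le B$. So $\mathrm{OPT}=1$.

We compare $f$ with a function $\bar f$ that does not depend on the marks or on $A$:

$$\bar g_C(X)=\min\Big\{h,\frac1w\sum_IG(|X_I|)\Big\},\qquad \bar z(X)=\sum_C\bar g_C(X),\qquad \bar f(X)=1-\frac{U_{\rm out}(\bar z(X))}{mh}.$$

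The key step bounds the value per unit cost of every route.

**Lemma 4.** *Let $r'=r+9L+2$ and $\mu=r'/(r'+L)$. Every $X\subseteq V$ satisfies*

$$\bar z(X)\le\mu\,\frac{c(X)+L}{1+\ell}.$$

*Proof.* Assume $X\ne\emptyset$, and list it as $v_1,\dots,v_p$ along a shortest walk. Define the excesses $e_1=L-\ell$ and $e_j=d(v_{j-1},v_j)-\ell$ for $j\ge2$. They are nonnegative, and

$$c(X)+L=(1+\ell)p+\sum\nolimits_je_j.$$

Call an index $i$ *sparse* if $\sum_{j=\max\{1,i-R+1\}}^ie_j\ge L-\ell$, and *crowded* otherwise. Let $p_1$ and $p_2$ count the sparse and the crowded indices.

**[Sparse indices pay for travel]** Each $e_j$ occurs in at most $R$ of these sums, so $\sum_je_j\ge p_1(L-\ell)/R$. Since $R\ge L+2$,

$$\frac{L-\ell}{R(1+\ell)}=\frac{L(R-1)}{R(R+L)}\ge\frac{L}{R+L+2}=\frac L{r'}.$$

Therefore

$$\mu\,\frac{c(X)+L}{1+\ell}\ge\mu\Big(p+\frac{L}{r'}\,p_1\Big)=p_1+\mu p_2.\tag{4}$$

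**[Crowded indices lose value]** If $i$ is crowded, its sum does not contain $e_1$, so $i>R$. Each of the $R$ steps from $v_{i-R}$ to $v_i$ is shorter than $L$. These nodes thus lie in one corridor, and step $j$ changes the location by at most $1+e_j/\ell$. Their locations differ by less than $R+(L-\ell)/\ell<2R$. So at least $w-2R=w/2$ windows contain all of $v_{i-R},\dots,v_i$.

A given window $I$ is counted in this way for at most $(|X_I|-R)_+$ indices $i$, because $v_i$ cannot be among the first $R$ nodes of $X_I$ along the walk. Summing over the windows of all corridors gives

$$\sum\nolimits_I(|X_I|-R)_+\ge\frac w2\,p_2.\tag{5}$$

The function $z-G(z)$ is nonnegative and convex. It equals $\frac{(z-r)^2}{4(w-r)}$ on $[r,2w-r]$. Its tangent of slope $2\ell\le1$ is $2\ell\big(z-r-2\ell(w-r)\big)$, and $2\ell w=8L$. Hence

$$z-G(z)\ge2\ell\,(z-R)_+\qquad\text{for all }z\ge0.$$

Together with $\sum_I|X_I|=wp$ and (5), this yields

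$$\bar z(X)\le p-\frac{2\ell}{w}\sum\nolimits_I(|X_I|-R)_+\le p_1+(1-\ell)p_2.$$

Since $1-\ell\le\mu$, the lemma follows from (4). $\square$

**Lemma 5.** *For every fixed $X\subseteq V$, $\Pr[f(X)\ne\bar f(X)]=O(M^{-\tau})$. The implied constant does not depend on $X$ or $M$.*

*Proof.* Let $Z=m+\lceil mh^2/\alpha\rceil$. Every corridor that meets $X$ has $g_C(X)\ge1$ and $\bar g_C(X)\ge1$. If $X$ meets at least $Z$ corridors, then $\sum_{C\notin A}g_C(X)$ and $\bar z(X)$ are both at least $mh^2/\alpha$. The function $U_{\rm out}$ vanishes there, so $f(X)=\bar f(X)=1$.

Otherwise, the probability that $X$ meets more than $\tau$ corridors of $A$ is at most $(Zm/M)^{\tau+1}$. The corridors that meet $X$ have at most $Z(h+w)$ windows in total. For each such window there are two cases.

- If $|X_I|\ge3w$, then $y_I\ge2w$, so $F_{\rm in}(x_I,y_I)=w=G(|X_I|)$.
- If $|X_I|<3w$, then $\Pr[x_I>r]\le(3w/N)^{r+1}=O(M^{-\tau})$. When $x_I\le r$, Lemma 3(i) gives $F_{\rm in}(x_I,y_I)=G(|X_I|)$.

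So, except with probability $O(M^{-\tau})$, we have $g_C(X)=\bar g_C(X)$ for all $C$ and $\sum_{C\in A}g_C(X)\le\tau h$. Lemma 3(i) then gives $f(X)=\bar f(X)$. $\square$

*Proof of Theorem 4.* We have $B+L\le(m+2)\kappa$ and $\kappa/(1+\ell)\le h+L$. By Lemma 4, every feasible $X$ satisfies

$$\bar f(X)\le1-\Big(1-\frac{\alpha\mu}{h}\cdot\frac{m+2}{m-\tau}\cdot\frac{h+L}{h}\Big)_+^h.$$

As $m\to\infty$ and then $h\to\infty$, the right side tends to $1-e^{-\alpha\mu}=\rho(r')$. We can therefore fix $h$ so that it is at most $\rho(r')+\varepsilon/2$ for all sufficiently large $B$. Fix such a $B$, and let $M$ grow.

Fix the random choices of the algorithm and answer its evaluations with $\bar f$. The evaluated sets and the output are then independent of the marks and of $A$. Their number is $O(n^r)=O(M^{r(r+2)})=O(M^{\tau-1})$. By Lemma 5, with probability $1-O(1/M)$ the functions $f$ and $\bar f$ agree on all of them. In that case the run on $f$ is identical, and its output has value at most $\rho(r')+\varepsilon/2$.

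As $f\le1$, the expected value over the algorithm and the instance is at most $\rho(r')+\varepsilon/2+O(1/M)$. For each large $M$, some choice of the marks and of $A$ thus gives the required instance. $\square$

Solving $\rho(r)=1-e^{-\alpha(1-\delta)}$ gives $r=L/\delta-L$. Theorems 2 and 4 therefore determine the exponent needed to approach $1-e^{-\alpha}$.

**Corollary 1.** *Fix $r,L,\alpha$ and $\delta\in(0,1)$, and let $B$ be sufficiently large. If $r>L/\delta-L$, POMC with the rounded cost reaches the ratio $1-e^{-\alpha(1-\delta)}$ in $O(n^r)$ expected iterations. If $r<L/\delta-10L-2$, no algorithm with $O(n^r)$ evaluations guarantees this ratio in expectation.*

Finally, a shift of order $L$ is necessary in Theorem 4. The algorithm that shows this is a shallow version of the recursive greedy method of Chekuri and Pál [2005].

**Proposition 1.** *Let $\alpha=1$ and $b=\lceil\sqrt L\rceil$. There is an algorithm with $O(n^{2b})$ evaluations whose guarantee tends to $1-e^{-1/10}$ as $B\to\infty$. In contrast, $\rho(r)\ge1-e^{-1/10}$ requires $r\ge L/9$.*

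*Proof.* Start from $X=\emptyset$ and perform $\lfloor B/(5b^2)\rfloor$ rounds. In each round, try every nonempty set $S$ with $|S|\le b$ and $c(S)\le b^2+1$. For each $v\in S$ in turn, choose a set $Y_v\ni v$ with $|Y_v|\le b$ and $c(Y_v)\le b+1$ that has the largest marginal value, given $X$ and the earlier choices. Add to $X$ the best union $Y=\bigcup_{v\in S}Y_v$ found. This takes $O(n^{2b})$ evaluations.

A round trip from $v$ through $Y_v$ adds at most $2c(Y_v)-2\le2b$ to the cost of a walk through $S$. By (2), a round costs at most $b^2+1+2b^2+L\le5b^2$, so the output is feasible.

Cut an optimal route as in Lemma 2 with interval length $b^2$. Some block $W$ has $f(W\mid X)\ge(\mathrm{OPT}-f(X))/\lceil B/b^2\rceil$. Intervals of length $b$ cut $W$ into at most $b$ pieces. Consider a set $S$ with one node from each piece; the algorithm tries this set. The piece containing $v$ is a candidate for $Y_v$, so submodularity gives

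$$f(Y\mid X)\ge f(W\mid X\cup Y)\ge f(W\mid X)-f(Y\mid X).$$

Each round thus multiplies $\mathrm{OPT}-f(X)$ by at most $1-1/(2\lceil B/b^2\rceil)$. The product over all rounds tends to $e^{-1/10}$. The last claim follows from $r/(r+L)\ge1/10$. $\square$

## 6 Conclusion

For routing constraints with unit node costs, fixed diameter and large budgets, we determined the worst-case ratio of POMC at each polynomial time scale. It rises from the ratio of the generalized greedy algorithm towards $1-e^{-\alpha}$. Other algorithms can lower the exponent of the running time by only $O(L)$, however high the required accuracy.

The guarantee for POMC needs accurate route costs and does not cover estimates such as the nearest neighbor heuristic. Theorem 4 holds however route costs are computed. The exact optimal ratio between $\rho(r)$ and $\rho(r+9L+2)$ remains open.
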